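# Prioritized Channel Access under Arbitrary Channel Dynamics: A Rank Potential Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—In prioritized access, the $m$-th of $M$ users is entitled to the $m$-th best of $N$ channels. Existing learning guarantees of this kind assume stochastic channels, while adversarial multi-player results bound only the sum of the users' rewards. We show that all priorities can be honored at once on an arbitrary reward sequence, provided that the rewards are common to the users and the horizon $n\ge N$ is known. With a scheduling base station, each user $m$ earns the total reward of the $m$-th best channel in hindsight, less $\tilde O(\sqrt{Nn/M})$. This is optimal up to logarithms. Without a base station, users who sense collisions attain expected regret $\tilde O(\sqrt{Nn})$ each, on any sequence fixed in advance. If instead the higher-priority user wins every conflict without noticing it, the minimax regret for $M\ge2$ and large $n$ is $\tilde\Theta(N^{1/3}n^{2/3})$. Shielding the top user from collisions therefore makes priorities harder to learn. Matching the entitlements from both sides has minimax exponent $2/3$ in all three models when $M<N$.**

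***Index Terms*—Prioritized access, Adversarial bandits, Channel allocation, User mobility, Order statistics, Distributed learning.**

## I. Introduction

Mobile networks offer graded service over channels whose quality must be learned from use. Zhou et al. [1] brought together two aspects of this task. Channel quality changes as users move and as their quality of experience (QoE) context changes. In addition, users are ranked, so that the $m$-th user should obtain the $m$-th best channel. Their analysis assumes stochastic mobility over finitely many clusters, each with fixed channel distributions.

Trajectories and interference need not obey such a law. We ask whether priorities can be honored with no statistical assumption. Consider $M$ users who share a radio environment, such as the passengers of a vehicle. After $n$ slots, rank the channels by total reward. Can user $m$ be guaranteed nearly the $m$-th total, for every $m$ simultaneously?

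Standard regret bounds do not answer this question. Suppose that one of two channels pays during the first half of the horizon and the other pays during the second half. If user 1 follows the paying channel, it beats the best fixed channel, and the two users together lose nothing. Yet user 2 receives zero, although the second best channel has total $n/2$. Since an intermediate order statistic is neither convex nor concave, the usual convex arguments do not apply directly.

Our contributions are as follows. All of them assume rewards common to the users and a known horizon.

1) For a scheduling base station (BS), we give a policy with regret $\tilde O(\sqrt{Nn/M})$ for every user. The bound holds with high probability, even against an adaptive adversary, and is tight up to logarithms. It extends to rankings that depend on an observed location or context.
2) For distributed users who sense collisions, we obtain expected regret $\tilde O(\sqrt{Nn})$ for every user against an oblivious adversary. This is the order that a single user pays when learning alone.
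3) When the higher-priority user silently wins each conflict, we prove that the minimax order is $N^{1/3}n^{2/3}$ up to logarithms. The contention and collision models share one bound in the stochastic analysis of [1, Theorem 3], but here their exponents differ.
4) We show that the two-sided Type 2 regret of [1], [2] has exponent $2/3$ on arbitrary sequences when $M<N$, even with a BS.

TABLE I: Minimax orders per user, up to logarithms, for $2\le M\le N\le n$ and $n$ above an absolute constant. The last column also assumes $M\le N/2$.

| Access model | Priority regret | Type 2 regret |
|---|---|---|
| Scheduled ($\mathbf M_0$) | $\sqrt{Nn/M}$ | $(N/M)^{1/3}n^{2/3}$ |
| Contention ($\mathbf M_1$) | $N^{1/3}n^{2/3}$ | $N^{1/3}n^{2/3}$ |
| Collision ($\mathbf M_2$) | between $\sqrt{Nn/M}$ and $\sqrt{Nn}$ | between the two entries above |

Section II reviews earlier work and Section III gives the model. Sections IV, V and VI treat the scheduled, collision and contention models. Section VII concludes.

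## II. Related Works

Gai and Krishnamachari [2] studied prioritized access on stationary channels, and [1] added contexts and latent clusters. For the best channel of a single user, regret bounds with latent clusters have since been developed in [3], [4]. These results are all stochastic.

In the adversarial model [5], a central scheduler of $M\le N/2$ channels has optimal total regret $\Theta(\sqrt{MNn})$ [6]. With distributed users and collision sensing, Alatur et al. [7] obtained exponent $2/3$, and Bubeck et al. [8] obtained $\tilde O(N^2\sqrt n)$ for two users. Gan [9] recently obtained square-root regret for any number of users, without collision sensing or shared randomness. These bounds concern the sum of the rewards and leave its division unconstrained. Summing our scheduled bound over the users recovers the order in [6] up to logarithms.

Quantile regret [10] compares one learner with an order statistic, but that learner may take the best channel. Online learning of permutations [11] optimizes a single additive objective. Mannor et al. [12] study general vector targets defined in hindsight, which are not always attainable. We know of no earlier simultaneous guarantee for all ranks on arbitrary sequences.

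Several of our tools are borrowed. The doubly stochastic matrix in Section IV is the soft permutation of Struski et al. [13] with a logistic density. We integrate it into potentials and prove the estimates needed for bandit feedback. The loss estimator and its exponential bound come from implicit exploration [14], [15]. Section V uses the random grid of Kalai and Vempala [16], signalling by collisions [17], and the idea of randomized threshold monitoring [18]. The need to decouple loss estimates from lazy randomization was identified in [8]. Our $n^{2/3}$ lower bound is related in spirit to the tradeoff between regret and estimation in [19].

## III. System Model

There are $N$ channels, $M$ users and $n$ slots, with $1\le M\le N$ and $2\le N\le n$. User 1 has the highest priority. Channel $i$ offers reward $r_{i,t}\in[0,1]$ in slot $t$, and its loss is $\ell_{i,t}=1-r_{i,t}$. The table $r$ is arbitrary, so it can encode any trajectory, context sequence and fading process. It is fixed before play unless stated otherwise.

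We consider three access models. The reward rules of the last two are those of [1], and we specify their feedback.

1) **Scheduled model** ($\mathbf M_0$): The BS assigns distinct channels to the users and observes their $M$ rewards.
2) **Contention model** ($\mathbf M_1$): Each user selects a channel. The user of smallest index on a channel receives and observes its reward, and observes nothing else. Other users on that channel receive zero and learn only that they were blocked.
3) **Collision model** ($\mathbf M_2$): A user alone on a channel receives and observes its reward. Users who share a channel receive zero and learn only that they collided.

Distributed users know $M,N,n$ and their own indices. They share a slot clock and a random string independent of $r$, and they have no other means of communication. Remark 3 removes the shared string.

Let $G_i=\sum_t r_{i,t}$, and let $X_m$ be the total reward of user $m$. For a vector $z$, write $z_{(m)}$ for its $m$-th largest coordinate and $z_{[m]}$ for its $m$-th smallest. The *priority regret* and the *Type 2 regret* of a policy $\pi$ are

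$$\mathcal R_\pi(n)=\sup_r\max_{m\le M}\big(G_{(m)}-\mathbb EX_m\big),\qquad \mathcal R^2_\pi(n)=\sup_r\max_{m\le M}\big|G_{(m)}-\mathbb EX_m\big|.$$

Clearly $0\le\mathcal R_\pi(n)\le\mathcal R^2_\pi(n)$. Both guarantees can be averaged over random tables.

**Remark 1.** The assumption of common rewards cannot simply be dropped. Take $M=N=2$ and $n=2\tau$, and suppose that each user $m$ falls at most $R$ short of its own $m$-th best channel. For $\tau$ slots, user 1 values the channels at $(1/2,0)$ and user 2 at $(1,0)$. All later rewards might be zero, so user 1's guarantee leaves user 2 at most $2R$ in expectation during this phase. Now let both users value the channels at $(0,1)$ for $\tau$ slots. Both benchmarks equal $\tau$, and user 1 must take at least $\tau/2-R$ from the second phase. Hence $\tau-R\le\tau/2+3R$, which gives $R\ge n/16$.

## IV. Prioritized Access with a Base Station

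### A. Rank Potentials

Let $\sigma(y)=1/(1+e^{-y})$. For $z\in\mathbb R^N$ and $0<u<N$, let $\lambda(u,z)$ be the unique solution of

$$\sum_i\sigma(z_i-\lambda)=u. \tag{1}$$

Put $x_i(u,z)=\sigma(z_i-\lambda(u,z))$, extended continuously by $x_i(0,z)=0$ and $x_i(N,z)=1$. For $1\le m\le N$, define

$$\Phi_m(z)=\int_{m-1}^m\lambda(u,z)\,du,\qquad P_{mi}(z)=x_i(m,z)-x_i(m-1,z).$$

Write $P_m$ for the $m$-th row of $P$, and let $q_i(z)=\sum_{m\le M}P_{mi}(z)=x_i(M,z)$.

**Lemma 1.** For all $z$, $m$ and $\|v\|_\infty\le1/6$:

a) $P(z)$ is doubly stochastic with positive entries.

b) $|\Phi_m(z)-z_{(m)}|\le\ln(eN)$.

c) $P(z)/2\le P(z+v)\le2P(z)$ entrywise.

d) $|\Phi_m(z+v)-\Phi_m(z)-\langle P_m(z),v\rangle|\le\sum_iP_{mi}(z)v_i^2$.

e) If $m\le M$, then $\sum_iP_{mi}(z)/q_i(z)\le N/(M-m+1)$.

*Proof:* Define the probability vector $p_i(u,z)=\sigma'(z_i-\lambda)/\sum_j\sigma'(z_j-\lambda)$. Differentiating (1) gives

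$$\frac{\partial\lambda}{\partial z_i}=p_i=\frac{\partial x_i}{\partial u},\qquad\text{so}\qquad P_{mi}(z)=\int_{m-1}^mp_i(u,z)\,du .$$

Rows therefore sum to one, and column sums telescope to one. This proves a).

For $m-1<u<m$, use $1-e^{-y}\le\sigma(y)\le e^y$ in (1) to get

$$m-Ne^{\lambda-z_{(m)}}\le u\le m-1+Ne^{z_{(m)}-\lambda}.$$

Thus $\ln\frac{m-u}{N}\le\lambda-z_{(m)}\le\ln\frac{N}{u-m+1}$. Integration gives b).

Replacing $z$ by $z+v$ moves $\lambda$ by at most $1/6$, and each $z_i-\lambda$ by at most $1/3$. Since $|\sigma''|\le\sigma'$, each $p_i$ changes by a factor of at most $e^{2/3}<2$. This proves c).

Along the segment $z+sv$, differentiating (1) twice in $s$ gives

$$\lambda'=\langle p,v\rangle,\qquad\lambda''=\frac{\sum_i\sigma''(z_i+sv_i-\lambda)(v_i-\lambda')^2}{\sum_i\sigma'(z_i+sv_i-\lambda)} .$$

Hence $|\lambda''|$ is at most the variance of $v$ under $p(u,z+sv)$, which is at most $2\sum_ip_i(u,z)v_i^2$. Taylor's theorem and integration over $u$ give d).

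For e), let $u'>u$, so that $\lambda(u',z)<\lambda(u,z)$. Because $\ln\sigma'$ is concave, the ratio $p_i(u',z)/p_i(u,z)$ is nonincreasing when the channels are ordered by increasing $z_i$. So is $1/q_i$. These two sequences are therefore nonnegatively correlated under $p(u,z)$, which means that

$$\sum_i\frac{p_i(u',z)}{q_i}\ge\sum_i\frac{p_i(u,z)}{q_i}.$$

Consequently $V_m=\sum_iP_{mi}/q_i$ is nondecreasing in $m$. Since $V_1+\dots+V_M=N$, we get $(M-m+1)V_m\le N$. ■

By a) and Birkhoff's theorem, there is a random permutation that sends $m$ to $i$ with probability $P_{mi}(z)$. We say that it is *drawn from* $P(z)$.

**Lemma 2.** Let $\eta>0$ and $\gamma=6\eta$.

a) Let $y\in[0,1]$ be random with mean $q\ell$, where $q\in(0,1]$ and $\ell\in[0,1]$. Then $\tilde\ell=y/(q+\gamma)$ satisfies

$$\ell-\gamma/q\le\mathbb E\tilde\ell\le\ell,\qquad\mathbb E\tilde\ell^2\le1/q,\qquad\mathbb Ee^{\gamma\tilde\ell}\le e^{\gamma\ell}.$$

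b) Let $z_1\in[0,1/6]^N$ and $z_{t+1}=z_t-\eta\tilde\ell_t$, with $\tilde\ell_t\in[0,1/\gamma]^N$ for $t\le T$. Put $A_t=\sum_iP_{mi}(z_t)\tilde\ell_{i,t}(1-\eta\tilde\ell_{i,t})\ge0$. For any $L\in\mathbb R^N$,

$$\sum_{t\le T}A_t\le L_{[m]}+\Delta+\frac{3\ln(eN)}\eta,\qquad\Delta=\max_i\Big(\sum_{t\le T}\tilde\ell_{i,t}-L_i\Big).$$

*Proof:* The first two claims in a) follow from $\mathbb Ey=q\ell$ and $y^2\le y$. For the third, put $x=\gamma y/q$. Then $\gamma\tilde\ell\le x/(1+x)\le\ln(1+x)$, so $\mathbb Ee^{\gamma\tilde\ell}\le1+\gamma\ell$.

For b), Lemma 1d) gives $\eta A_t\le\Phi_m(z_t)-\Phi_m(z_{t+1})$. Sum over $t$ and apply Lemma 1b), using $(z_1)_{(m)}\le1/6$ and $(z_{T+1})_{(m)}\ge-\eta(L_{[m]}+\Delta)$. ■

### B. The RANK Algorithm

The algorithm has two stages. The first draws one channel for each rank. Its cost of exploration can fall mostly on the last users, as Lemma 1e) indicates. The second stage spreads this cost by occasionally exchanging channels between ranks.

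Picture $M$ *wires*, each carrying one channel per slot, with wire $m$ ending at user $m$. An *exchange with cap* $\kappa\ge0$ joins an upper wire and a lower wire. Let $\Gamma$ be the past total reward of the channels entering it on the upper wire, minus the same total for the lower wire. Using a fresh coin, it swaps the two current channels with probability $\frac12\sigma\big(2(\kappa-\Gamma)/\sqrt n\big)$.

Fix $\delta\in(0,1)$ and set

$$\Lambda=\ln\frac{5N}\delta,\quad\eta=\sqrt{\frac{M\Lambda}{Nn}},\quad\gamma=6\eta,\quad\beta=8\eta Nn,\quad H=\lfloor\log_2M\rfloor .$$

**Algorithm 1: RANK**

Start with $z_1=0$. In slot $t$:

1. Draw a permutation from $P(z_t)$, and put its $m$-th channel $I_{m,t}$ on wire $m$, for $m\le M$.
2. Apply layers $j=1,\dots,H$ in order. For each $\rho=1,\dots,2^{j-1}$, layer $j$ has an exchange between upper wire $M+1-\rho-2^{j-1}$ and lower wire $M+1-\rho$, with cap $\kappa_j=(j-1)\beta/2^{j-1}$.
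3. Give user $m$ the channel on wire $m$. Observe the $M$ rewards and update every $\Gamma$.
4. Set $\tilde\ell_{i,t}=\ell_{i,t}\mathbb 1\{i\text{ was used}\}/(q_i(z_t)+\gamma)$ and $z_{t+1}=z_t-\eta\tilde\ell_t$.

### C. Regret Analysis for RANK

Lemmas 3 and 4 allow an *adaptive* adversary, who chooses the rewards of each slot knowing all earlier slots.

**Lemma 3.** Let $Y_m=\sum_tr_{I_{m,t},t}$ and $a=6\Lambda/\eta$. With probability at least $1-(N+2M)e^{-\Lambda}$,

$$Y_m\ge G_{(m)}-a-\frac{\beta}{M-m+1}\qquad\text{for all }m\le M .$$

*Proof:* Fix $m$, and write $V=N/(M-m+1)\ge1$ and $\mu_t=\langle P_m(z_t),\ell_t\rangle$. Condition on the past and on $\ell_t$. Lemmas 1e) and 2a), with Jensen's inequality for the square, give

$$\mathbb E_tA_t\ge\mu_t-7\eta V,\qquad\mathbb E_tA_t^2\le V .$$

The exponential of each of the following has conditional mean at most one:

$$\gamma(\tilde\ell_{i,t}-\ell_{i,t}),\qquad\eta(\mu_t-A_t-7.5\eta V),\qquad\eta(\ell_{I_{m,t},t}-\mu_t-\eta/8).$$

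These follow, respectively, from Lemma 2a), from $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and from Hoeffding's lemma. By Markov's inequality, each of the $N+2M$ sums over $t$ exceeds $\Lambda$ with probability at most $e^{-\Lambda}$. If none does, Lemma 2b) with $L_i=n-G_i$ yields

$$n-Y_m\le\sum_tA_t+\frac{2\Lambda}\eta+8\eta nV\le n-G_{(m)}+\frac{6\Lambda}\eta+8\eta nV.\qquad■$$

**Lemma 4.** Suppose that the upper and lower inputs of an exchange have final totals $Y^+$ and $Y^-$. With probability at least $1-2e^{-\Lambda}$, the net reward moved to the lower wire is within $\epsilon=\sqrt{n\Lambda}$ of $\frac12\min\{\kappa,Y^+-Y^-\}$.

*Proof:* Let $\alpha=2/\sqrt n$ and $\psi(\Gamma)=-\frac1{2\alpha}\ln(e^{-\alpha\kappa}+e^{-\alpha\Gamma})$. The swap probability is $\psi'(\Gamma)$. Moreover,

$$|\psi''|\le\frac\alpha8,\qquad0\le\tfrac12\min\{\kappa,\Gamma\}-\psi(\Gamma)\le\frac{\ln2}{2\alpha}.$$

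Since $\Gamma_0=0$ and $|\Gamma_t-\Gamma_{t-1}|\le1$, Taylor's theorem gives

$$\Big|\sum_t\psi'(\Gamma_{t-1})(\Gamma_t-\Gamma_{t-1})-\tfrac12\min\{\kappa,\Gamma_n\}\Big|\le\frac{\ln2}{2\alpha}+\frac{\alpha n}{16}\le0.3\sqrt n .$$

The reward moved differs from this sum by a martingale whose increments have conditional range at most one. By the Azuma–Hoeffding inequality, its absolute value exceeds $\sqrt{n\Lambda/2}$ with probability at most $2e^{-\Lambda}$. The claim follows because $\Lambda\ge\ln10$. ■

**Theorem 1.** In model $\mathbf M_0$, against any adaptive adversary, RANK satisfies with probability at least $1-\delta$

$$X_m\ge G_{(m)}-22\log_2(2M)\sqrt{\frac{Nn\ln(5N/\delta)}M}\qquad\text{for all }m\le M .$$

*Proof:* There are fewer than $M$ exchanges, so the conclusions of Lemmas 3 and 4 all hold with probability at least $1-5Ne^{-\Lambda}=1-\delta$. Work on this event, and call $G_{(m)}$ minus the total on wire $m$ the *deficit* of that wire.

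Put $c_j=(j+1)\beta/2^j$. We claim that after layer $j$, each of the last $2^j$ wires has deficit at most $a+c_j+j\epsilon$. For $j=0$ this is Lemma 3.

Consider an exchange in layer $j$. Its upper wire is untouched so far, and has deficit at most $a+b_j$, where $b_j=\beta/2^{j-1}$. Its lower wire has deficit at most $a+c_{j-1}+(j-1)\epsilon$. The parameters satisfy

$$c_j=\frac{b_j+c_{j-1}}2=b_j+\frac{\kappa_j}2=c_{j-1}-\frac{\kappa_j}2 .$$

The upper output is at least $Y^+-\kappa_j/2-\epsilon$, so it satisfies the claim. The lower output is at least

$$\min\Big\{Y^-+\frac{\kappa_j}2,\ \frac{Y^++Y^-}2\Big\}-\epsilon .$$

Both alternatives satisfy the claim. For the second, we use that the benchmark of the upper wire is at least that of the lower wire. This completes the induction.

Since $2^H>M/2$, any untouched wire has deficit at most $a+2\beta/M$. Every final deficit is thus at most

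$$a+\frac{2(H+1)\beta}M+H\epsilon\le\big(6+16(H+1)+H\big)\sqrt{\frac{Nn\Lambda}M}\le22(H+1)\sqrt{\frac{Nn\Lambda}M}.\qquad■$$

Taking $\delta=1/n$ gives $\mathcal R_\pi(n)=\tilde O(\sqrt{Nn/M})$. The ranking may also depend on location or QoE context.

**Corollary 1.** Suppose that before each slot the adversary announces one of $S$ labels, common to the users. Let $G^s$ be the vector of channel totals over the slots with label $s$. In model $\mathbf M_0$, some policy satisfies with probability at least $1-\delta$

$$X_m\ge\sum_sG^s_{(m)}-22\log_2(2M)\sqrt{\frac{SNn\ln(5SN/\delta)}M}\qquad\text{for all }m\le M.$$

*Proof:* Keep one vector $z$ per label and a single set of exchanges. Use $\Lambda=\ln(5SN/\delta)$ and $\eta=\sqrt{SM\Lambda/(Nn)}$. Apply the proof of Lemma 3 to the slots of each label and add the results. This gives its conclusion for the new benchmarks with $a=6S\Lambda/\eta$. The proof of Theorem 1 uses only that the benchmarks are nonincreasing in $m$, and there are at most $5SN$ failure events. ■

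The lower bound is the standard argument for several observations per slot [20]. We use the fact that the Kullback–Leibler divergence of Bernoulli$(1/2)$ from Bernoulli$(1/2+\theta)$ is at most $3\theta^2$ for $0\le\theta\le1/4$.

**Proposition 1.** In each of the three models, every policy has $\mathcal R_\pi(n)\ge\frac1{20}\sqrt{Nn/M}$.

*Proof:* Let $\theta=\sqrt{N/(24Mn)}$. Under the null law, all rewards are independent Bernoulli$(1/2)$ variables. Under law $j$, the mean of channel $j$ is raised by $\theta$. At most $Mn$ rewards are observed, so the divergence of the null law from law $j$, on all observations, averages at most $3\theta^2Mn/N=1/8$ over $j$.

By Pinsker's and Jensen's inequalities, the expected fraction of slots that user 1 spends on channel $j$ under law $j$ averages at most $1/N+1/4\le3/4$. For some $j$, its regret is therefore at least $\theta n/4$. ■

## V. Distributed Learning in the Collision Model

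Without a BS, each estimated loss is a sum of private shares, and communication costs reward. Our users act on randomly rounded estimates, which change only $\tilde O(\sqrt{Nn})$ times. They must detect each change promptly and cheaply. They must also keep the estimates independent of the rounding, although the rounding determines when they communicate.

Let $M\ge2$ and $h=\lceil\log_2M\rceil$. Divide time into $F=\lfloor n/(3h)\rfloor$ *frames* of $3h$ slots. Each frame is split into three *lanes* of $h$ slots. In every slot the users have distinct *home* channels, known to all.

### A. Signalling by Collisions

A sender transmits a one by moving to the receiver's home, and a zero by staying at its own. The receiver stays at home and checks for a collision. This gives two operations within a lane.

1) **OR, in one frame.** Each user holds a bit. In step $k=0,\dots,h-1$, every user $j$ holding a one moves to the home of user $j+2^k$ modulo $M$. A user holding a zero stays at home, and changes its bit to one if it collides. After $h$ steps, everyone holds the OR. If all bits are zero, nobody moves and no reward is lost.
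2) **Sum, in $2B$ frames.** Nonnegative integers whose sum has $B$ bits are added along a binary tree of depth $h$. Transmissions at the same level run in parallel, so this takes $hB$ lane slots. The root then announces the sum by $B$ ORs.

Both operations are error free. Their outputs and durations do not depend on which channels are the homes.

### B. Tracking Rounded Estimates

Consider counters $\tilde L_1,\dots,\tilde L_N$ that start at zero. Each is a sum of private shares, which grow by multiples of $1/n$ at the ends of frames. For an offset $u\in[0,1/\gamma)^N$, let $\lfloor L\rfloor_u$ round each coordinate $L_i$ down to the grid $u_i+\mathbb Z/\gamma$.

A *tracker* keeps a public reference vector $v$, initially zero, and publishes $\lfloor v\rfloor_u$. Let $d_i$ be the least positive multiple of $1/n$ whose addition to $v_i$ would change its rounded value. Put $\omega=2\ln n$.

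**Algorithm 2: Tracker on one lane**

At the start of each frame in which no session is running:

1. For each $i$, each user *tests* the amount $a$ of its share that is neither included in $v_i$ nor already tested. It privately flags $i$ with probability $1-e^{-\omega a/d_i}$. Flags persist until cleared.
2. The users compute the OR of the bits "I hold a flag". If it is zero, the frame is *quiet*.
3. Otherwise this frame starts a *session*. The users find the largest flagged index $i$, bit by bit, using ORs. They sum their shares of $\tilde L_i$ as of the start of the session, set $v_i$ to this sum, and clear the flags of $i$.

A frame is *good* for the tracker if it is quiet and $\lfloor v\rfloor_u=\lfloor\tilde L\rfloor_u$ at its start. Otherwise it is *bad*.

**Lemma 5.** Suppose that $\gamma\ge1/n$, and that each counter grows by at most $1/\gamma$ per frame and has expected final value at most $F$. The increments may depend on the past. Then the expected number of bad frames is $O\big(N(1+\gamma F)\ln^3n\big)$.

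*Proof:* Each $n\tilde L_i$ is an integer of size at most $n^3$, so a session lasts $O(\ln n)$ frames.

An *epoch* of channel $i$ starts at time zero or at an update of $v_i$, and lasts until the next update. Order its tests by frame and then by user. By memorylessness, we can generate the tests up to its first flag from one standard exponential variable $\zeta$. The flag is raised when the total amount tested first reaches $\zeta d_i/\omega$. The variable $\zeta$ is independent of the history before the epoch.

At most $N+F\le2n$ epochs start. Hence all of them have $\zeta<\omega$, except with probability $2ne^{-\omega}=2/n$. Suppose that they do. In a quiet frame, all of $\tilde L_i-v_i$ has been tested without a flag. Thus $\tilde L_i-v_i<d_i$ for every $i$, and the frame is good. The exceptional event contributes at most $2F/n\le1$ bad frames in expectation.

It remains to count sessions. Call an epoch *productive* if $\zeta\ge1/2$, which has probability greater than $1/2$. The expected number of epochs is at most twice the expected number of productive ones.

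While the rounded value of $v_i$ is unchanged, $d_i$ never increases, and each completed productive epoch multiplies it by at most $1-1/(2\omega)$. Since $1/n\le d_i\le n+1/n$, at most $1+2\omega\ln(n^2+1)$ productive epochs start with any one rounded value. The expected number of rounded values of $v_i$ is at most $2+\gamma F$. The expected number of sessions is therefore $O\big(N(1+\gamma F)\ln^2n\big)$. ■

### C. The Distributed RANK Algorithm

Set $\eta=1/(\sqrt{NF}\ln n)$ and $\gamma=6\eta$. Two trackers follow the same counters, using independent private coins. Tracker 1 runs on lane 1 with offset zero. Tracker 2 runs on lane 2 with a public offset $U$, drawn once, uniformly from $[0,1/\gamma)^N$. Lane 0 is used for estimation and never for signalling.

**Algorithm 3: D-RANK**

In frame $f$, using fresh public randomness:

1. Let $w^1,w^2$ be the vectors published by the trackers. Put $Q_f=P(-\eta w^1)$, $q_f=q(-\eta w^1)$ and $\hat P_f=P(-\eta w^2)$.
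2. Draw $\xi_f$ uniformly from $\{0,1,2\}$. Slot $t$ belongs to lane $(t+\xi_f)\bmod3$.
3. Independently draw the homes for lane 0 from $Q_f$. Draw the homes for lanes 1 and 2 from $(3\hat P_f-Q_f)/2$ if this matrix is nonnegative, and from $Q_f$ otherwise.
4. Each user stays at home unless a tracker requires it to move.
5. The user whose lane-0 home is $i$ computes its average loss $y$ over that lane. It adds $y/(q_{f,i}+\gamma)$, rounded down to a multiple of $1/n$, to its share of $\tilde L_i$.

**Theorem 2.** In model $\mathbf M_2$ with $M\ge2$, there is a policy with

$$\mathcal R_\pi(n)=O\big(\sqrt{Nn\ln M}\,\ln^2n\big),$$

where the implied constant is absolute.

*Proof:* The regret never exceeds $n$, so we may assume that $n\ge4$ and $n\ge hN\ln^4n$. Then $F\ge1$ and $\gamma\ge1/n$. We analyze D-RANK.

Let $\bar\ell_f$ be the average loss vector of frame $f$, and let $\bar L=\sum_f\bar\ell_f$. Let $\tilde\ell_f$ be the increment of the counters in that frame, and let $z_f$ be $-\eta$ times the counter vector at its start.

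*Estimates.* Each slot lies in lane 0 with probability $1/3$, independently of the homes. Thus the value $y$ for channel $i$, taken as zero if no user has that home, has conditional mean $q_{f,i}\bar\ell_{i,f}$. Lemma 2a) applies, except that rounding weakens its lower bound by $1/n$. In particular, Lemma 5 applies to both trackers. The expected number $b$ of frames that are bad for either tracker satisfies

$$b=O\big(N\ln^3n+\sqrt{NF}\ln^2n\big). \tag{2}$$

*Play in good frames.* Whether frame $f$ is good is determined by the past and by the tests at its start. Given these, the draws in steps 2 and 3 have their stated laws.

Suppose that the frame is good for both trackers. Then $-\eta w^1$ and $-\eta w^2$ lie in $z_f+[0,1/6)^N$, and Lemma 1c) gives $\hat P_f\ge Q_f/2$. The matrix $(3\hat P_f-Q_f)/2$ is therefore doubly stochastic. Nobody leaves home, and the assignment in each slot has marginals

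$$\tfrac13Q_f+\tfrac23\cdot\tfrac12(3\hat P_f-Q_f)=\hat P_f=P\big(-\eta\lfloor\tilde L\rfloor_U\big).$$

*Independence.* The counters and tracker 1 evolve as functions of the table, the variables $\xi_f$, the randomness for lane-0 homes, and the coins of tracker 1. The offset $U$ affects the homes in lane 1, but it does not affect any output or duration of signalling there. Since the table is fixed in advance, the counter process is independent of $U$.

It follows that $-\eta\lfloor\tilde L\rfloor_U$ at the start of frame $f$ has the law of $z_f+W$, where $W$ is uniform on $[0,1/6)^N$ and independent of the whole run. Charge each bad frame and each leftover slot its full loss. Then

$$\frac{n-\mathbb EX_m}{3h}\le\sum_f\mathbb E\langle P_m(z_f+W),\bar\ell_f\rangle+b+1. \tag{3}$$

*Telescoping.* Apply Lemma 2b) to the sequence $z_f+W$, with $L=\bar L$. The exponential bound in Lemma 2a) gives $\mathbb Ee^{\gamma\Delta}\le N$, so $\mathbb E\Delta\le(\ln N)/\gamma$. Hence

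$$\sum_f\mathbb EA_f\le\bar L_{[m]}+\frac{4\ln(eN)}\eta. \tag{4}$$

If frame $f$ is good for tracker 1, then $P(z_f+W)\le2Q_f$. Conditionally on $W$, the past and the tests, Lemmas 1e) and 2a) give

$$\mathbb E_fA_f\ge\langle P_m(z_f+W),\bar\ell_f\rangle-14\eta N-1/n .$$

In other frames, $A_f\ge0\ge\langle P_m(z_f+W),\bar\ell_f\rangle-1$. Combine these inequalities with (3), (4) and $3h\bar L_{[m]}\le n-G_{(m)}$ to obtain

$$G_{(m)}-\mathbb EX_m\le3h\Big(\frac{4\ln(eN)}\eta+14\eta NF+2b+2\Big).$$

By (2), this is $O(\sqrt{hNn}\ln^2n+hN\ln^3n)$. The first term dominates because $n\ge hN\ln^4n$. ■

## VI. The Contention Model and Type 2 Regret

### A. Lower Bounds

In $\mathbf M_1$, user 1 learns nothing from the other users. Suppose that a poor channel becomes good. User 1 must leave it to user 2 until it overtakes the old leader, and must take it over from then on. To time this handover, user 1 needs an accurate estimate of the channel's past, which is expensive to collect.

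**Theorem 3.** The bound $R\ge\frac1{72}K^{1/3}n^{2/3}-\sqrt n$ holds for every policy in each of the following cases.

a) The model is $\mathbf M_1$, $M\ge2$, $R=\mathcal R_\pi(n)$ and $K=N-1$.

b) The model is any of the three, $M<N$, $R=\mathcal R^2_\pi(n)$ and $K=(N-M)/M$.

*Proof:* The bound is negative for $n<6$, so assume $n\ge6$. Put $\tau=\lfloor n/3\rfloor\ge n/4$ and $R'=R+\sqrt\tau$. The *leaders* are channel 1 in case a), and channels $1,\dots,M$ in case b).

Take a non-leader $j$, a number $\theta\in[0,1/4]$ and an integer $0\le x\le\tau$. Define a random table with independent entries:

1) During the first $2\tau$ slots, leaders pay one, channel $j$ pays Bernoulli$(1/2+\theta)$, and the other channels pay Bernoulli$(1/2)$.
2) During the next $x$ slots, channel $j$ pays one and the others pay zero.
3) All remaining rewards are zero.

Let $\mu=\mathbb EG_j=\tau+2\tau\theta+x$, and note that $\mathbb E|G_j-\mu|\le\sqrt\tau$. Write $\phi(\theta,x)=\mathbb EX_1$. We claim that

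$$|\phi(\theta,x)-\max\{2\tau,\mu\}|\le R'. \tag{5}$$

Since $G_{(1)}=\max\{2\tau,G_j\}$, the claim is immediate in case b), and so is its lower half in case a). For the upper half, users 1 and 2 never collect from the same channel in one slot, so $\mathbb E(X_1+X_2)\le2\tau+\mu$. The guarantee of user 2 gives

$$\mathbb EX_2\ge\mathbb E\min\{2\tau,G_j\}-R\ge\min\{2\tau,\mu\}-R'.$$

Subtracting proves (5).

Let $T_i$ count the selections of channel $i$ in the first phase. We count those of user 1 in case a), and those of all users in case b). When $\theta=0$, the first phase does not depend on $j$ or $x$. When also $x=0$, each counted user has benchmark $2\tau$, and each selection of a non-leader costs it at least $1/2$ in expectation. We can therefore choose $j$ with

$$\mathbb E_0T_j\le2R/K. \tag{6}$$

Put $w=\lceil8R'\rceil\le9R'$. If $w>\tau/2$, then $R'\ge n/72$, and the theorem follows from $K\le n$.

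Otherwise let $\theta=w/(2\tau)$. On the table with $x=\tau$, let $Z\in[0,w]$ be the reward of user 1 during the last $w$ slots of the second phase. The tables with $x=\tau$ and $x=\tau-w$ agree before those slots. Hence (5) gives

$$\mathbb E_0Z=\phi(0,\tau)-\phi(0,\tau-w)\le2R',$$

$$\mathbb E_\theta Z=\phi(\theta,\tau)-\phi(\theta,\tau-w)\ge w-2R'.$$

The two laws of $Z$ thus have total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$.

In case a), the history of user 1 is generated by the shared string, its own coins and its own reward observations. In case b), use the joint history of all users. In both cases the chain rule bounds the divergence by $3\theta^2\mathbb E_0T_j$. With (6),

$$\frac12\le\frac{6\theta^2R}K\le\frac{243R'^3}{2K\tau^2}.$$

Therefore $R'\ge(K\tau^2/243)^{1/3}\ge K^{1/3}n^{2/3}/72$. ■

### B. Matching Upper Bounds

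In both distributed models, user 1 can broadcast a bit in $h=\lceil\log_2M\rceil$ slots. Let user $j$ have home $j$. In step $k=0,\dots,h-1$, each user $j\le2^k$ with $j+2^k\le M$ moves to channel $j+2^k$ if the bit is one. User $j+2^k$ learns the bit from whether it is blocked or collides.

**Theorem 4.** Let $g=h+1$. Let $K=N/M$ in model $\mathbf M_0$, and $K=N$ in models $\mathbf M_1$ and $\mathbf M_2$. In each model there is a policy with

$$\mathcal R_\pi(n)\le\mathcal R^2_\pi(n)\le11\big(gK\ln(eN)\big)^{1/3}n^{2/3}.$$

*Proof:* Write $\nu=\ln(eN)$. We may assume that $n\ge216gK\nu$, since otherwise the bound exceeds $n$. Set

$$F=\big\lceil(K\nu)^{1/3}(n/g)^{2/3}\big\rceil,\qquad\eta=\sqrt{\nu/(KF)} .$$

Then $36K\nu\le F\le n/(3g)$ and $\eta K\le1/6$. Use $F$ blocks, each with $\lfloor n/F\rfloor-g$ data slots followed by $g$ signalling slots.

Start from $z_1=0$. In block $f$, the users follow a public permutation drawn from $P(z_f)$. In one uniformly random data slot they instead follow a uniformly random permutation, both chosen publicly. The *probing users* are all users in $\mathbf M_0$, and only user 1 otherwise. Each converts its reward in that slot into a Bernoulli bit with the same mean. In the distributed models, user 1 broadcasts its bit during the signalling slots.

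Let $\hat r_{i,f}$ be $K$ times the bit for channel $i$, or zero if $i$ was not probed. Set $z_{f+1}=z_f+\eta\hat r_f$. The conditional mean of $\hat r_f$ is the average reward vector $\bar r_f$ of the block's data slots, and each coordinate has conditional second moment at most $K$.

Put $\hat G=\sum_f\hat r_f$ and $\bar G=\sum_f\bar r_f$. Telescoping both sides of Lemma 1d), and using Lemma 1b), gives

$$\Big|\sum_f\mathbb E\langle P_m(z_f),\bar r_f\rangle-\mathbb E\hat G_{(m)}\Big|\le\frac{2\nu}\eta+\eta KF .$$

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\eta(\hat G_i-\bar G_i)}\le e^{\eta^2KF}$. Consequently,

$$\mathbb E|\hat G_{(m)}-\bar G_{(m)}|\le\mathbb E\|\hat G-\bar G\|_\infty\le\frac\nu\eta+\eta KF .$$

Add these two bounds and multiply by the number of data slots per block, which is at most $n/F$. Probing, signalling and leftover slots change $G_{(m)}-\mathbb EX_m$ by at most $(g+2)F$. Thus

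$$|G_{(m)}-\mathbb EX_m|\le5n\sqrt{K\nu/F}+(g+2)F\le11(gK\nu)^{1/3}n^{2/3}.\qquad■$$

**Remark 2.** For identical channel choices, every user earns at least as much in $\mathbf M_1$ as in $\mathbf M_2$. Nevertheless, for fixed $N\ge M\ge2$, the minimax exponent of priority regret is $2/3$ in $\mathbf M_1$ and $1/2$ in $\mathbf M_2$. Collisions are useful because they carry the observations of lower-priority users up to user 1.

**Remark 3.** The shared string can be removed from Theorems 2 and 4 without changing their orders, by Newman's argument [21]. Let each user replace every observed reward by a private Bernoulli draw with that mean. Each entry is observed by at most one user, so this amounts to playing on a random binary table. Its order statistics differ from the original ones by $O(\sqrt{n\ln N})$ in expectation.

There are at most $2^{Nn}$ binary tables. By Hoeffding's inequality and a union bound, some list of $O(Nn^3)$ strings reproduces every user's expected reward on every such table to within one. Fix this list in advance. User 1 draws an index privately and broadcasts it in $O(h\ln n)$ slots, and the policy runs on the remaining slots. This argument proves that the list exists but does not construct it.

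## VII. Conclusion and Future Work

When users share the channel rewards, prioritized access needs no statistical model of mobility or fading. A BS can guarantee every user the total of its ranked channel while charging each only an equal share of the optimal total regret, up to logarithms, for $M\le N/2$. Distributed users keep the square-root rate if they sense collisions. They lose it if the top user wins conflicts without noticing them.

Several questions remain open. Our priority regret bounds for the collision model differ by a factor of $\sqrt M$, apart from logarithms. The upper bound there holds in expectation, for tables fixed in advance, and uses collision sensing. We do not know whether sensing can be removed, as it can for total regret [9]. Finally, Corollary 1 treats observed labels separately, and it would be useful to combine it with the learning of latent clusters.
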